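# A Short Proof of Consistency for Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits learning with augmented classes (LAC), in which the testing data contain classes for which no labeled example is given. Zhang, Zhao and Zhou (2019) constructed a risk that can be estimated from labeled and unlabeled data. They proved it consistent by appealing to the general theory of multi-class surrogate losses. We give a direct, elementary proof of their theorem under its original hypotheses. The proof raises one score, lowers another, and takes an expectation. It needs no conditional probabilities, risk minimizers or calibration functions. The same inequality gives their square-loss bound with the same constant. For completeness, we also prove their generalization bound.

## 1. Introduction

A deployed classifier may meet classes that were missing from its training set. Learning with augmented classes (Da et al., 2014) asks the classifier to flag such instances while remaining accurate on the known classes.

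Zhang et al. (2019) approach this task through the *LAC risk*, which can be estimated without bias from labeled training data and unlabeled testing data. Their main guarantee, Theorem 1 of their paper, is infinite-sample consistency: scores that nearly minimize the LAC risk give a classifier whose error is nearly the Bayes error.

Their proof identifies the LAC risk with a one-versus-rest (OVR) risk and then cites two theorems of T. Zhang (2004), which contain the difficulty. The first analyzes the conditional risk for a fixed vector of class probabilities. The second makes this analysis uniform over all such vectors and integrates it. A third cited theorem supplies the rate for the square loss.

We show that all three can be bypassed. Suppose that the scores predict $g(\mathbf{x})$ and that another classifier $h$ is more accurate. Transfer a small amount $t$ of score from the label $g(\mathbf{x})$ to the label $h(\mathbf{x})$. The linear part of the risk falls by $t$ times the gap in accuracy. The convex part rises by only $o(t)$, because the score was taken from the largest coordinate. So the original scores were not nearly optimal. A rule for skipping unhelpful moves makes the $o(t)$ uniform.

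Our contributions are the following.

1. We prove a score transfer inequality that bounds the excess 0-1 risk by the excess LAC risk.
2. We deduce the consistency theorem and the square-loss bound from it in a few lines each. The constants depend on the loss alone, not on the distribution or the number of classes.
3. We include a compact proof of the generalization bound. This part uses standard techniques and is independent of the rest.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the transfer inequality, and Section 5 states the resulting guarantees.

## 2. Related Work

The LAC risk and the guarantees reproved here are due to Zhang et al. (2019). The conference version (Zhang et al., 2020) obtains consistency by the same reduction, and Shu et al. (2023) extend the estimator to other losses. Rewriting a risk by means of unlabeled data, and the use of the condition $\psi(z)-\psi(-z)=-z$ to keep it convex, come from positive-unlabeled learning (du Plessis et al., 2014, 2015). The form of the OVR loss in Proposition 1 is also known (Blondel et al., 2020, Section 6.1).

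General consistency theory works with conditional risks (T. Zhang, 2004; Tewari and Bartlett, 2007; Steinwart, 2007). Within this framework, Ávila Pires and Szepesvári (2016) reduce OVR calibration to a binary problem, subject to a condition checked for each loss. Nowak-Vila et al. (2019) compute the OVR calibration function when the loss has an invertible link. Blondel (2019) obtains quadratic bounds for Fenchel–Young losses with Lipschitz gradient.

Short proofs exist for particular losses. For the square and logistic losses, one can bound the error of the estimated class probabilities and apply the plug-in inequality; see Hsu (2020) for that inequality and Montreuil et al. (2026, Proposition 20) for a recent use. The theorem considered here assumes neither an invertible link nor a Lipschitz derivative. For example, it covers $\psi(z)=\max(|z|-1,0)^{3/2}-z/2$, which has neither.

Three earlier ideas are close to ours. Awasthi et al. (2022) and Mao et al. (2023) bound conditional regrets by modifying the scores of the predicted and the most probable label. Błasiok et al. (2023) bound the miscalibration of probability forecasts by the gain from an additive update. Clipping estimated probabilities to $[0,1]$ is a common device, used for instance by Blondel (2019). We apply a two-score update of fixed size directly to the population risk, and use clipping to cover every admissible loss at once.

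## 3. Problem Statement

We recall the setting of Zhang et al. (2019).

**LAC Problem.** The label space is $\mathcal{Y}=\{1,\dots,K,nc\}$, where $nc$ stands for all new classes. The training distribution $P_{tr}$ on $\mathcal{X}\times\mathcal{Y}$ has labels in $\{1,\dots,K\}$, and $P_{new}$ has label $nc$. A classifier $g:\mathcal{X}\to\mathcal{Y}$ has error $R(g)=P_{te}(g(\mathbf{x})\ne y)$ on the testing distribution $P_{te}$. The Bayes error is $R^*=\inf_g R(g)$.

**Definition 1** (Class Shift Condition)**.** The class shift condition holds if $P_{te}=\theta P_{tr}+(1-\theta)P_{new}$ for some $\theta\in(0,1]$.

**LAC Risk.** Let $\psi:\mathbb{R}\to\mathbb{R}$ be bounded below and satisfy

$$\psi(z)-\psi(-z)=-z\qquad\text{for all } z\in\mathbb{R}. \tag{1}$$

For real-valued scores $\boldsymbol f=(f_k)_{k\in\mathcal{Y}}$, the LAC risk is

$$R_{LAC}(\boldsymbol f)=\theta\,\mathbb{E}_{P_{tr}}\big[f_{nc}(\mathbf{x})-f_y(\mathbf{x})\big]+\mathbb{E}_{P_{te}}\Big[\psi(f_{nc}(\mathbf{x}))+\sum_{k=1}^K\psi(-f_k(\mathbf{x}))\Big]. \tag{2}$$

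**Notations.** All functions are measurable. We write $R^*_{LAC}=\inf_{\boldsymbol f}R_{LAC}(\boldsymbol f)$. The prediction $g_{\boldsymbol f}(\mathbf{x})$ is a label with the largest score, with ties broken in any measurable way. Finally, $\varphi(z)=\psi(-z)$ and $\operatorname{clip}(a)=\min\{1,\max\{0,a\}\}$.

## 4. Our Proposal

We first write the LAC risk so that the label enters linearly, and then state the transfer inequality. The proofs are in the appendices.

### 4.1 Rewriting the Risk

**Proposition 1.** *Under the class shift condition and (1),*

$$R_{LAC}(\boldsymbol f)=\mathbb{E}_{P_{te}}\big[\ell(\boldsymbol f(\mathbf{x}),y)\big],\qquad\text{where}\quad \ell(\boldsymbol v,y)=\sum_{k\in\mathcal{Y}}\varphi(v_k)-v_y. \tag{3}$$

**Remark 1.** By (1), $\ell(\boldsymbol v,y)=\psi(v_y)+\sum_{k\neq y}\psi(-v_k)$ is the OVR loss, so (3) is the unbiasedness identity of Zhang et al. (2019). In particular, $\ell$ is bounded below and $R^*_{LAC}$ is finite. If unbounded scores make (2) indeterminate, we use (3) as its value. This convention leaves $R^*_{LAC}$ unchanged, since bounded scores already approach the infimum of (3), by dominated convergence.

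### 4.2 A Score Transfer Inequality

Let $\psi$ be convex. For a step size $t>0$, define

$$s_t(z)=\frac{\varphi(z+t)-\varphi(z)}{t},\qquad \omega(t)=\sup_{z\in\mathbb{R}}\big\{\operatorname{clip}s_t(z)-\operatorname{clip}s_t(z-t)\big\}.$$

The slope $s_t$ is nondecreasing by convexity, so $0\le\omega(t)\le1$. The quantity $\omega(t)$ measures how much the clipped slope can grow in one step.

**Proposition 2.** *Assume the class shift condition, and let $\psi$ be convex, bounded below and satisfy (1). For every $\boldsymbol f$ and every $t>0$,*

$$R(g_{\boldsymbol f})-R^*\le\frac{R_{LAC}(\boldsymbol f)-R^*_{LAC}}{t}+\omega(t). \tag{4}$$

**Remark 2.** The clipping comes from skipping moves that help no label. Raising a score where the slope exceeds $1$ increases the loss whatever $y$ is, and so does lowering a score where the slope is negative. Without clipping, $\omega(t)$ would be infinite for an admissible loss such as $\psi(z)=z^4-z/2$.

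## 5. Theoretical Analysis

The theorems below carry the same numbers as their counterparts in Zhang et al. (2019).

### 5.1 Infinite-sample Consistency

For a differentiable loss, $\omega(t)\to0$ as $t\to0$. Together with (4), this gives the main theorem.

**Theorem 1.** *Assume the class shift condition. Let $\psi$ be convex, bounded below, differentiable and satisfy (1). For every $\epsilon_1>0$ there is an $\epsilon_2>0$, depending only on $\psi$ and $\epsilon_1$, such that every measurable $\boldsymbol f$ satisfies*

$$R_{LAC}(\boldsymbol f)\le R^*_{LAC}+\epsilon_2\quad\Longrightarrow\quad R(g_{\boldsymbol f})\le R^*+\epsilon_1.$$

The original statement also assumes $\psi(z)<\psi(-z)$ for $z>0$, which follows from (1). Optimizing $t$ in (4) gives a rate.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\psi'$ is $\beta$-Lipschitz. Then every $\boldsymbol f$ satisfies*

$$R(g_{\boldsymbol f})-R^*\le2\sqrt{\beta\big(R_{LAC}(\boldsymbol f)-R^*_{LAC}\big)}.$$

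*For the square loss $\psi(z)=(1-z)^2/4$ we have $\beta=1/2$, and the bound is $\sqrt{2(R_{LAC}(\boldsymbol f)-R^*_{LAC})}$.*

### 5.2 Finite-sample Convergence

Let $\Phi$ be the feature map of a kernel with $\|\Phi(\mathbf{x})\|\le r$ for all $\mathbf{x}$, and let $\mathcal{F}=\{\mathbf{x}\mapsto\langle\mathbf{w},\Phi(\mathbf{x})\rangle:\|\mathbf{w}\|\le\Lambda\}$. The estimator $\widehat R_{LAC}$ replaces the two expectations in (2) by averages over $n_l$ i.i.d. labeled points from $P_{tr}$ and $n_u$ i.i.d. unlabeled points from $P_{te}$.

**Theorem 3.** *Suppose that $\psi$ is $L$-Lipschitz and $|\psi|\le B_\psi$ on $[-\Lambda r,\Lambda r]$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\boldsymbol f\in\mathcal{F}^{K+1}$ satisfies*

$$\begin{aligned}\big|R_{LAC}(\boldsymbol f)-\widehat R_{LAC}(\boldsymbol f)\big|\le{}&\frac{2(K+1)\Lambda r}{\sqrt{n_l}}+2\Lambda r\sqrt{\frac{2\log(4/\delta)}{n_l}}\\&+\frac{2(K+1)L\Lambda r}{\sqrt{n_u}}+(K+1)B_\psi\sqrt{\frac{2\log(4/\delta)}{n_u}}.\end{aligned}$$

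**Remark 3.** This implies the original bound, which is one-sided and has larger constants in the logarithmic terms. As usual, a minimizer of $\widehat R_{LAC}$ over any subset of $\mathcal{F}^{K+1}$ has estimation error at most twice the right-hand side. For a ball of fixed radius $c_\lambda=\Lambda$, this gives the rate $\mathcal{O}_p\big((K+1)(n_l^{-1/2}+n_u^{-1/2})\big)$ in Theorem 4 of Zhang et al. (2019).

### 5.3 Overview of Theoretical Results

The table compares the two routes to Theorems 1 and 2.

| Task | Route through T. Zhang (2004) | This paper |
|---|---|---|
| Show that wrong predictions are costly | Analyze the infimum of the conditional risk | Move two scores by $t$ |
| Obtain uniformity | Continuity of the optimal conditional risk and compactness of the simplex | Uniform continuity of one monotone function |
| Pass to expected risks | Convex minorant and Jensen's inequality | Linearity of expectation |
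| Obtain the square-loss rate | A separate theorem | Optimize $t$ in (4) |

The complete proof of Theorem 1 consists of Appendices A and B and the first proof in Appendix C. It uses only one-variable calculus and linearity of expectation. It does rely on (1), which is a hypothesis of that theorem. We do not reprove T. Zhang's results for other losses.

## 6. Conclusion

Consistency of the LAC risk follows from one observation: any more accurate classifier gives an explicit way to lower the risk. The resulting inequality proves the consistency theorem for every admissible loss and recovers the square-loss bound.

## References

B. Ávila Pires and C. Szepesvári. Multiclass classification calibration functions. arXiv:1609.06385, 2016.

P. Awasthi, A. Mao, M. Mohri, and Y. Zhong. Multi-class $H$-consistency bounds. In *NeurIPS*, 2022.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

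J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. When does optimizing a proper loss yield calibration? arXiv:2305.18764, 2023.

M. Blondel. Structured prediction with projection oracles. In *NeurIPS*, 2019.

M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel-Young losses. *JMLR*, 21, 2020.

Q. Da, Y. Yu, and Z.-H. Zhou. Learning with augmented class by exploiting unlabeled data. In *AAAI*, 2014.

M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. In *NIPS*, 2014.

M. C. du Plessis, G. Niu, and M. Sugiyama. Convex formulation for learning from positive and unlabeled data. In *ICML*, 2015.

D. Hsu. One-against-all. Lecture notes for COMS 4771, Columbia University, 2020.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Mao, M. Mohri, and Y. Zhong. Cross-entropy loss functions: Theoretical analysis and applications. In *ICML*, 2023.

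C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

Y. Montreuil, A. Carlier, L. X. Ng, and W. T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.

A. Nowak-Vila, F. Bach, and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

S. Shu et al. A generalized unbiased risk estimator for learning with augmented classes. arXiv:2306.06894, 2023.

I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 26:225–287, 2007.

A. Tewari and P. L. Bartlett. On the consistency of multiclass classification methods. *JMLR*, 8:1007–1025, 2007.

T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 5:1225–1251, 2004.

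Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. An unbiased risk estimator for learning with augmented classes. arXiv:1910.09388, 2019.

Y.-J. Zhang, P. Zhao, L. Ma, and Z.-H. Zhou. An unbiased risk estimator for learning with augmented classes. In *NeurIPS*, 2020.

## Appendix A. Proof of Proposition 1

*Proof.* Under $P_{new}$ we have $f_{nc}(\mathbf{x})-f_y(\mathbf{x})=0$. By the class shift condition, the first term of (2) therefore equals $\mathbb{E}_{P_{te}}[f_{nc}(\mathbf{x})-f_y(\mathbf{x})]$. Add the second term and use $f_{nc}+\psi(f_{nc})=\varphi(f_{nc})$, which is (1). □

## Appendix B. Proof of Proposition 2

*Proof.* We may assume $R_{LAC}(\boldsymbol f)<\infty$. Let $h$ be any classifier. At each $\mathbf{x}$, write $i=g_{\boldsymbol f}(\mathbf{x})$ and $j=h(\mathbf{x})$, and let $z=f_i(\mathbf{x})$ be the largest score. We define new scores $\tilde{\boldsymbol f}(\mathbf{x})$. If $i=j$, change nothing. Otherwise make the following two moves.

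- **Raise $f_j(\mathbf{x})$ by $t$, unless $s_t(z)>1$.** This move changes $\ell$ by $t\big(s_t(f_j(\mathbf{x}))-\mathbb{1}(y=j)\big)$, and $s_t(f_j(\mathbf{x}))\le s_t(z)$. Skipping it changes $\ell$ by $0\le t\big(1-\mathbb{1}(y=j)\big)$. In both cases the change is at most
$$t\big(\operatorname{clip}s_t(z)-\mathbb{1}(y=j)\big).$$

- **Lower $f_i(\mathbf{x})$ by $t$, unless $s_t(z-t)<0$.** This move changes $\ell$ by $t\big(\mathbb{1}(y=i)-s_t(z-t)\big)$. Skipping it changes $\ell$ by $0\le t\,\mathbb{1}(y=i)$. In both cases the change is at most
$$t\big(\mathbb{1}(y=i)-\operatorname{clip}s_t(z-t)\big).$$

The new scores are measurable and do not depend on $y$. The two moves act on different coordinates, so their effects add:

$$\ell(\tilde{\boldsymbol f}(\mathbf{x}),y)\le\ell(\boldsymbol f(\mathbf{x}),y)+t\Big(\omega(t)+\mathbb{1}\big(y=g_{\boldsymbol f}(\mathbf{x})\big)-\mathbb{1}\big(y=h(\mathbf{x})\big)\Big).$$

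This also holds when $i=j$, since $\omega(t)\ge0$. Taking expectations under $P_{te}$ and using (3),

$$R^*_{LAC}\le R_{LAC}(\tilde{\boldsymbol f})\le R_{LAC}(\boldsymbol f)+t\big(\omega(t)-R(g_{\boldsymbol f})+R(h)\big).$$

Rearranging and taking the infimum over $h$ gives (4). □

## Appendix C. Proofs of Theorem 1 and Theorem 2

*Proof of Theorem 1.* The derivative of a differentiable convex function is continuous and nondecreasing. Hence $\sigma=\operatorname{clip}\varphi'$ is continuous and has finite limits at $\pm\infty$, so it is uniformly continuous. Convexity gives $s_t(z)\le\varphi'(z+t)$ and $s_t(z-t)\ge\varphi'(z-t)$. Therefore

$$\omega(t)\le\sup_z\big\{\sigma(z+t)-\sigma(z-t)\big\}\longrightarrow0\qquad\text{as }t\to0.$$

Choose $t>0$ with $\omega(t)\le\epsilon_1/2$, set $\epsilon_2=t\epsilon_1/2$, and apply (4). □

*Proof of Theorem 2.* For every $z$,

$$0\le s_t(z)-s_t(z-t)=\frac1t\int_{z-t}^{z}\big(\varphi'(u+t)-\varphi'(u)\big)\,du\le\beta t.$$

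Clipping is 1-Lipschitz, so $\omega(t)\le\beta t$. Substitute this in (4) and take the infimum over $t>0$. □

## Appendix D. Proof of Theorem 3

One scalar estimate handles both terms of (2), so no multi-class complexity calculation is needed. The estimate is standard (Bartlett and Mendelson, 2002). We include its proof, which uses the contraction principle (Ledoux and Talagrand, 1991) as argued by Meir and Zhang (2003). As usual, suprema are assumed measurable.

**Lemma 1.** *Let $u(z,y)$ be $L$-Lipschitz in $z\in[-\Lambda r,\Lambda r]$, and let $\widehat{\mathbb{E}}$ denote the average over $n$ i.i.d. points $(\mathbf{x}_i,y_i)$. Then*

$$\mathbb{E}\sup_{f\in\mathcal{F}}\,(\mathbb{E}-\widehat{\mathbb{E}})\,u(f(\mathbf{x}),y)\le\frac{2L\Lambda r}{\sqrt n}.$$

*Proof.* Put $u_i(f)=u(f(\mathbf{x}_i),y_i)$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. Write the inner expectation as the mean of an average over an independent copy of the sample, and move this mean outside the supremum. Exchanging the $i$-th point with its copy whenever $\xi_i=-1$ preserves the distribution. The left-hand side is therefore at most $\frac2n\mathbb{E}\sup_f\sum_i\xi_iu_i(f)$.

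For any bounded function $A$ on $\mathcal{F}$,

$$\begin{aligned}\mathbb{E}_{\xi_i}\sup_f\{A(f)+\xi_iu_i(f)\}&=\tfrac12\sup_{f,f'}\{A(f)+A(f')+u_i(f)-u_i(f')\}\\&\le\tfrac12\sup_{f,f'}\{A(f)+A(f')+L|f(\mathbf{x}_i)-f'(\mathbf{x}_i)|\}\\&=\mathbb{E}_{\xi_i}\sup_f\{A(f)+L\xi_if(\mathbf{x}_i)\}.\end{aligned}$$

The last step drops the absolute value by symmetry in $f$ and $f'$. Applying this for $i=1,\dots,n$ in turn gives the bound

$$\frac{2L}{n}\,\mathbb{E}\sup_f\sum_i\xi_if(\mathbf{x}_i)=\frac{2L\Lambda}{n}\,\mathbb{E}\Big\|\sum_i\xi_i\Phi(\mathbf{x}_i)\Big\|\le\frac{2L\Lambda r}{\sqrt n},$$

since the squared norm has mean at most $nr^2$. □

We also use the inequality of McDiarmid (1989). Suppose a function of $n$ independent variables changes by at most $c$ when one variable is changed. Then it exceeds its mean by more than $c\sqrt{n\log(1/\delta')/2}$ with probability at most $\delta'$.

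*Proof of Theorem 3.* Consider an integrand $U_{\boldsymbol f}=\sum_{k\in\mathcal{Y}}u_k(f_k(\mathbf{x}),y)$, where each $u_k$ is $L_0$-Lipschitz in its first argument and $|U_{\boldsymbol f}|\le M$. Apply Lemma 1 to each $\pm u_k$. Then apply McDiarmid's inequality, with $c=2M/n$ and $\delta'=\delta/4$, to the two quantities $\sup_{\boldsymbol f}\pm(\mathbb{E}-\widehat{\mathbb{E}})U_{\boldsymbol f}$. With probability at least $1-\delta/2$,

$$\sup_{\boldsymbol f\in\mathcal{F}^{K+1}}\big|(\mathbb{E}-\widehat{\mathbb{E}})U_{\boldsymbol f}\big|\le\frac{2(K+1)L_0\Lambda r}{\sqrt n}+M\sqrt{\frac{2\log(4/\delta)}{n}}.$$

The labeled integrand in (2) has this form with $u_k(z,y)=\big(\mathbb{1}(k=nc)-\mathbb{1}(k=y)\big)z$, $L_0=1$ and $M=2\Lambda r$. The unlabeled integrand has this form with $L_0=L$ and $M=(K+1)B_\psi$. A union bound and $\theta\le1$ give the theorem. □
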